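\documentclass[11pt,a4paper]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\title{Learning reinsurance without estimating risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathsf P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rq}{\mathfrak R_{n,\delta}}
\newcommand{\Rm}{\overline{\mathfrak R}_n}
\newcommand{\rl}{\rho_{\mathbf q}}

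\begin{document}
\begin{abstract}
An insurer may be unable to estimate its coherent risk and still be able to
learn its optimal reinsurance. Under the expected-value premium, we give a
retention rule with root-$n$ regret for every law-invariant coherent risk
measure, whereas empirical minimisation can be arbitrarily slow. Under a
continuous concave distortion premium, we determine the worst minimax regret
over all such risk measures, up to constants, both in probability and in mean.
It is governed by the Bernoulli profile of the reinsurer. Root-$n$ regret in
probability is available to every insurer exactly when this profile passes a
Chibisov--O'Reilly test. For the unloaded square-root premium, the minimax
regret is asymptotic to $\sqrt{2\log\log n/n}$ in probability and to
$\sqrt{\log n/n}$ in mean, although the optimal cost can be estimated at rate
$n^{-1/2}$. One explicit risk measure attains both constants.
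\end{abstract}
\maketitle

\section{Introduction}

The Bernoulli profile $c_\rho(t)$ of a law-invariant coherent risk measure
$\rho$ is the risk of a unit loss occurring with probability $t$. Kania
\cite{Kania} proves that $\rho$ can be estimated uniformly over the laws on a
bounded interval precisely when $c_\rho(0+)=0$. The same profile governs his
regret bound for an empirically chosen stop-loss retention. That bound can
decay arbitrarily slowly, and it does not decay at all when $c_\rho(0+)>0$.

Does the decision problem really inherit this obstruction? We ask how many
observations an insurer needs to select a nearly optimal contract when nothing
is assumed of its risk measure beyond coherence and law invariance. The answer
depends on the profile of the \emph{reinsurer}. Moreover, selecting the
contract can take strictly more observations than estimating the optimal cost.

Positive values denote losses, so our $\rho(Y)$ is the $\rho(-Y)$ of
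\cite{Kania}. An \emph{insurer} is a law-invariant coherent risk measure on
$L^\infty[0,1]$. The loss $L$ has an unknown law $P$ on $[0,1]$, with survival
function $S_P$. A \emph{contract} is a function $F(x)=\int_0^xf$ with
$0\le f\le1$; the insurer keeps $F(L)$ and cedes the rest. The reinsurer
charges a distortion premium \cite{Wang}, given by a loading factor
$\Lambda\ge1$ and a continuous concave function $c:[0,1]\to[0,1]$ with
$c(0)=0$ and $c(1)=1$. Thus $c$ is the Bernoulli profile of the unloaded
premium. We exclude the case $\Lambda c(t)\equiv t$, in which ceding everything
is always optimal. The cost, the optimal cost and the regret are
\begin{gather*}
 J_P(F)=\rho(F(L))+\Lambda\int_0^1(1-f)\,c(S_P)\,dx,\\
 V(P)=\min_FJ_P(F),\qquad \Reg_P(F)=J_P(F)-V(P).
\end{gather*}

We observe $n$ independent copies of $L$, with empirical law $\widehat P_n$ and
empirical survival function $\widehat S$. A \emph{rule} $\widehat F$ is a Borel,
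possibly randomised, choice of contract from this sample. It may depend on
$\rho$, $c$ and $\Lambda$. The minimax regrets in probability and in mean are
\begin{align*}
 \Rq(\rho)&=\inf\Bigl\{x\ge0:\ \sup_P\Pbb_P\bigl(\Reg_P(\widehat F)>x\bigr)
        \le\delta\text{ for some rule }\widehat F\Bigr\},\\
 \Rm(\rho)&=\inf_{\widehat F}\sup_P\E_P\Reg_P(\widehat F).
\end{align*}
The first result concerns the retention problem of \cite[Section~8.1]{Kania}.

\begin{maintheorem}\label{thm:retention}
Let $c(t)=t$ and $\Lambda>1$. For $0<\delta<1$ put
$u=\sqrt{\log(2/\delta)/(2n)}$, and let $Q$ be the law on $[0,1]$ with survival
function $\min\{\widehat S+u,1\}$ on $[0,1)$. Let $\widehat d$ be the smallest
minimiser of $d\mapsto J_Q(\,\cdot\wedge d)$ on $[0,1]$. For every insurer and
every $P$, with probability at least $1-\delta$,
\begin{equation}\label{eq:retention}
 \Reg_P(\,\cdot\wedge\widehat d\,)\le2\Lambda u.
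\end{equation}
In contrast, for every positive sequence $\gamma_n\to0$ there is an insurer with
$c_\rho(0+)=0$ and the following property. For infinitely many $n$ there is a
law $P$ under which, with probability at least $1/4$, every minimiser of
$J_{\widehat P_n}$ has regret at least $\gamma_n$. This remains true if the
empirical criterion is regularised by any tail-level floor of
\cite[Section~7]{Kania}, even one chosen from the data.
\end{maintheorem}

The bound in \cite{Kania} is $2\max\{c_\rho(u),\Lambda u\}$ for $u\le1$, so
\eqref{eq:retention} removes the insurer's profile altogether. Bartl and Tangpi
\cite{BT} obtain plug-in rates for optimised risks under integrability
conditions on $\rho$, and show that plug-in estimation has no rate in general.
In reinsurance, Wang and B\o lviken \cite{WB} compute the asymptotic regret of
plug-in contracts in parametric models, and Aboagye, Asimit, Fung, Peng and Wang
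\cite{AAFPW} study nonparametric estimators of optimal retentions. The idea of
optimising against a stochastically shifted empirical law comes from auction
design \cite{RS,GHZ}. It succeeds here because $V$ has a modulus of continuity
that does not involve $\rho$ (Lemma~\ref{lem:comparison}).

For a general premium, let $\mathbb D=\{2^{-m}:m\ge0\}$ and define
\begin{gather*}
 \Sigma_n(\eps)=\sum_{t\in\mathbb D,\ c(t)>\eps}
       \exp\Bigl(-\frac{n\eps^2t}{c(t)^2}\Bigr),\qquad
 \Psi(n,\delta)=\inf\{\eps>0:\Sigma_n(\eps)\le\delta\},\\
 \Xi(n)=\sup_{0<t\le1}c(t)\min\Bigl\{1,\sqrt{\frac{\log(e/c(t))}{nt}}\Bigr\}.
\end{gather*}

\begin{maintheorem}\label{thm:rates}
There is $b>0$, depending only on $c$ and $\Lambda$, such that for all $n\ge1$
and $0<\delta\le1/8$,
\begin{align*}
 b\,\Psi(n,\delta)&\le\sup_\rho\Rq(\rho)\le9\Lambda\,\Psi(n,\delta),\\
 b\,\Xi(n)&\le\sup_\rho\Rm(\rho)\le5\Lambda\,\Xi(n).
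\end{align*}
Each upper bound is achieved by optimising against a modified empirical law
that does not depend on $\rho$.
\end{maintheorem}

The least favourable insurer in Theorem~\ref{thm:rates} may vary with $n$ and
$\delta$. In the next two results it is fixed.

\begin{maintheorem}\label{thm:test}
Fix $0<\delta\le1/8$.
\begin{enumerate}
\item Every insurer satisfies $\Rq(\rho)=O(n^{-1/2})$ if and only if
\begin{equation}\label{eq:test}
 \sum_{t\in\mathbb D}\exp\bigl(-At/c(t)^2\bigr)<\infty
 \quad\text{for some }A>0.
\end{equation}
\item Every insurer satisfies $\Rm(\rho)=O(n^{-1/2})$ if and only if
$c(t)=O\bigl(\sqrt{t/\log(1/t)}\bigr)$ as $t\downarrow0$.
\end{enumerate}
If either condition fails, there is an insurer whose corresponding minimax
regret, multiplied by $\sqrt n$, tends to infinity.
\end{maintheorem}

Condition \eqref{eq:test} is a dyadic form of the Chibisov--O'Reilly test for
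the weight $t/c(t)$, in the version that decides whether the weighted uniform
empirical process is bounded in probability \cite{CCHM}. Its sufficiency
reflects the use of a confidence band. The main content of
Theorem~\ref{thm:test} is that the test is necessary for \emph{all} rules.

The square-root premium fails both conditions, and for it we find the exact
constants. Write $\ES_\alpha(Y)$ for the mean of the largest $\alpha$ fraction
of $Y$, and set
\[
 \rho_*(Y)=\E Y+\sup_{k\ge2}\frac{\ES_{1/k!}(Y)-\E Y}{k+1}.
\]

\begin{maintheorem}\label{thm:constants}
Let $c(t)=\sqrt t$. For every $\delta\in(0,1)$, as $n\to\infty$,
\begin{align*}
 \Rq(\rho_*)&\sim\sup_\rho\Rq(\rho)\sim\Lambda\sqrt{\frac{2\log\log n}{n}},\\
 \Rm(\rho_*)&\sim\sup_\rho\Rm(\rho)\sim\Lambda\sqrt{\frac{\log n}{n}}.
\end{align*}
Nevertheless, $\E_P|V(\widehat P_n)-V(P)|\le3\Lambda/\sqrt n$ for every insurer,
every $P$ and every $n$.
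\end{maintheorem}

The factor $\sqrt{2\log\log n}$ is the order of the maximum of the standardised
empirical process, found by Eicker \cite{Eicker} and Jaeschke \cite{Jaeschke}.
It becomes a minimax regret for the following reason. The insurer $\rho_*$ has
a limited capacity at each of many tail levels. Exceeding one capacity costs
far more than ceding slightly too much at all of them. A good rule must
therefore be safe at every level simultaneously.

Section~\ref{sec:prelim} collects the representation and the probability
estimates that we use. Section~\ref{sec:upper} proves all upper bounds.
Section~\ref{sec:ladders} constructs the least favourable insurers and completes
the proof of Theorem~\ref{thm:retention}. Section~\ref{sec:lower} bounds the
regret of arbitrary rules from below, and Section~\ref{sec:sharp} deduces
Theorems~\ref{thm:rates}--\ref{thm:constants}.

\section{Preliminaries}\label{sec:prelim}

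\subsection{Risk conventions and contracts}

A \emph{distortion} is a concave function $h:[0,1]\to[0,1]$ with $h(0)=0$ and
$h(1)=1$. It is non-decreasing, and
\begin{equation}\label{eq:star}
 h(\lambda t)\ge\lambda h(t)\qquad(0\le\lambda,t\le1).
\end{equation}
In particular, $h(t)\ge t$ and $h(t)/t$ is non-increasing. By Kusuoka's theorem
\cite{Kusuoka,JST}, every insurer has a family $\mathcal H$ of distortions such
that $\rho(Y)=\sup_{h\in\mathcal H}\int_0^\infty h(\Pbb(Y>y))\,dy$ for bounded
$Y\ge0$. The substitution $y=F(x)$, as in \cite{Assa}, gives
\begin{equation}\label{eq:cost}
 J_P(F)=\sup_{h\in\mathcal H}\int_0^1
       \bigl\{f\,h(S_P)+\Lambda(1-f)\,c(S_P)\bigr\}\,dx.
\end{equation}
The contracts form a compact subset of $C[0,1]$. Both the risk and the premium
are Lipschitz for the supremum norm, so optimal contracts exist.

\subsection{Binomial and likelihood estimates}

Let $G_n(t)$ be the proportion of $n$ independent uniform variables that are
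smaller than $t$. We realise the sample so that $\widehat S=G_n\circ S_P$. The
next lemma is classical; see \cite{Wellner} for its first part.

\begin{lemma}\label{lem:binomial}
For $0<s\le1$ and $r\ge0$,
\begin{equation}\label{eq:ratio}
 \Pbb\Bigl(\inf_{s\le t\le1}G_n(t)/t\le1-r\Bigr)\le e^{-nsr^2/2}.
\end{equation}
For $0\le p\le1$, the variable $Z=n(G_n(p)-p)_+^2/G_n(p)$, with $0/0=0$,
satisfies $\Pbb(Z>z)\le e^{-z/2}$.
\end{lemma}

\begin{proof}
The process $G_n(t)/t$ is a martingale as $t$ decreases. Doob's inequality for
$\exp(-nsrG_n(t)/t)$ bounds the probability in \eqref{eq:ratio} by
$\exp\{nsr(1-r)+ns(e^{-r}-1)\}\le e^{-nsr^2/2}$. For $s>p$, Chernoff's bound
gives $\Pbb(G_n(p)\ge s)\le\exp\{-n(s-p)^2/(2s)\}$. The second claim follows
because $(s-p)^2/s$ increases with $s$.
\end{proof}

\begin{lemma}\label{lem:likelihood}
Suppose that two laws on a finite set differ at only two points, where their
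masses are $(\alpha,\beta+\Delta)$ and $(\alpha+\Delta,\beta)$, with
$\alpha,\beta,\Delta>0$. Let $\ell$ be the likelihood ratio of the second law to
the first for $n$ observations, and put $H=n\Delta^2(1/\alpha+1/\beta)$. Under
the first law, $-\log\ell$ has mean at most $H/2$ and variance at most $H$.
\end{lemma}

\begin{proof}
It suffices to take $n=1$. Put $x=\Delta/\alpha$ and $y=\Delta/\beta$. The mean
is
\[
 -\alpha\log(1+x)+\beta(1+y)\log(1+y)
 \le-\alpha(x-x^2/2)+\beta(y+y^2/2)=H/2.
\]
The second moment is $\alpha\log^2(1+x)+\beta(1+y)\log^2(1+y)$. It is at most
$\alpha x^2+\beta y^2=H$, since $\log(1+y)\le y/\sqrt{1+y}$.
\end{proof}

We also use the Bretagnolle--Huber inequality \cite[Chapter~2]{Tsybakov}: for
two probability measures and any event $U$,
$\Pbb_0(U^c)+\Pbb_1(U)\ge\frac12\exp\{-\mathrm{KL}(\Pbb_0\|\Pbb_1)\}$.

\section{Dominating laws and upper bounds}\label{sec:upper}

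\subsection{A modulus for the optimal cost}

For $s,p\in[0,1]$ put
\[
 D(s,p)=c(s)(1-p/s)_+,
\]
where $(1-p/s)_+$ is read as zero when $s=0$. The function $D$ is continuous and
non-decreasing in $s$, and non-increasing in $p$.

\begin{lemma}\label{lem:comparison}
For every insurer, all laws $P,Q$ on $[0,1]$ and every contract $F$,
\begin{align}
 V(Q)-V(P)&\le\Lambda\int_0^1D(S_Q,S_P)\,dx,\label{eq:value}\\
 J_P(F)-J_Q(F)&\le\Lambda\int_0^1(1-S_Q/S_P)_+\,dx.\label{eq:fixed}
\end{align}
\end{lemma}

\begin{proof}
Put $g=1-(1-S_P/S_Q)_+$. By \eqref{eq:star}, $g\,h(S_Q)\le h(S_P)$ for every
distortion $h$, including $c$. Since $1-gf=(1-f)g+(1-g)$,
\[
 gf\,h(S_Q)+\Lambda(1-gf)c(S_Q)
 \le f\,h(S_P)+\Lambda(1-f)c(S_P)+\Lambda D(S_Q,S_P).
\]
Take $f$ optimal for $P$, and use the contract with density $gf$ under $Q$.
This proves \eqref{eq:value}. Also by \eqref{eq:star},
$h(S_P)-h(S_Q)\le(1-S_Q/S_P)_+$ for every distortion. Now \eqref{eq:fixed}
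follows from \eqref{eq:cost} and $f+\Lambda(1-f)\le\Lambda$.
\end{proof}

Thus, when a layer becomes more likely, the insurer can cede a matching
proportion of it and pay for the change at the reinsurer's price.

\subsection{The rule}

For $\eps>0$ define
\[
 \psi_\eps(p)=\max\{s\in[0,1]:D(s,p)\le\eps\}.
\]
This function is non-decreasing and $\psi_\eps(p)\ge p$. Let $Q_\eps$ be the law
on $[0,1]$ with survival function $\psi_\eps(\widehat S)$ on $[0,1)$, and let
$\widehat F_\eps$ minimise $J_{Q_\eps}$. The law $Q_\eps$ places fixed masses on
the order statistics and on the point $1$. Hence $J_{Q_\eps}(F)$ is jointly
continuous in the sample and in $F$, and the measurable maximum theorem
provides a Borel minimiser.

Write $S=S_P$. Since $c(s)/s$ is non-increasing,
$D(s,S)\le D(s,\widehat S)+D(\widehat S,S)$ whenever $s\ge\widehat S$. Adding
the two inequalities of Lemma~\ref{lem:comparison}, with $Q=Q_\eps$, therefore
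gives
\begin{equation}\label{eq:master}
 \Reg_P(\widehat F_\eps)\le\Lambda(\eps+W+M_\eps),
\end{equation}
where
\[
 W=\int_0^1D(\widehat S,S)\,dx,\qquad
 M_\eps=\int_0^1\bigl(1-\psi_\eps(\widehat S)/S\bigr)_+\,dx.
\]

\begin{proof}[Proof of Theorem~\ref{thm:retention}: the upper bound]
Here $D(s,p)=(s-p)_+$ and $Q=Q_u$. We first recall why some stop-loss contract
minimises $J_Q$; this is Arrow's theorem \cite{Arrow} in the present setting.
Given $f$, choose $d$ with $\int_0^dS_Q=\int_0^1fS_Q$, so that the two premiums
agree. The function $(f-\ind_{[0,d]})S_Q$ has integral zero, is non-positive
before $d$ and is non-negative after $d$. The ratio $h(S_Q)/S_Q$ is
non-decreasing in $x$. Hence $\int(f-\ind_{[0,d]})h(S_Q)\,dx\ge0$ for every
distortion $h$.

Consequently \eqref{eq:master} applies to $\cdot\wedge\widehat d$. By the
Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart},
$\|\widehat S-S\|_\infty\le u$ with probability at least $1-2e^{-2nu^2}=1-\delta$.
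On this event $W\le u$ and $M_u=0$.
\end{proof}

\subsection{General premiums}

Put $\Phi(x)=\sup_{0<t\le1}c(t)\min\{1,\sqrt{x/t}\}$ for $x\ge0$.

\begin{lemma}\label{lem:remainders}
For every $P$, $\eps>0$, $\lambda>1$ and $0<\delta\le1/8$,
\begin{gather}
 \E W\le\sqrt3\,\Phi(1/n),\qquad
 \Pbb\bigl(W>3\Phi(\log(1/\delta)/n)\bigr)\le\delta/2,\label{eq:W}\\
 \Pbb(M_\eps>0)\le\sum_{\substack{s=\lambda^{-m},\ m\ge0\\c(s)>\eps}}
       \exp\Bigl(-\frac{n\eps^2s}{2\lambda c(s)^2}\Bigr),\label{eq:Mprob}\\
 \E M_\eps\le\sup_{p:\,c(p)>\eps}
   \min\Bigl\{1,r_p+\frac1{npr_p}\Bigr\}e^{-npr_p^2/2},
   \qquad r_p=\frac{\eps}{c(p)},\label{eq:Mmean}
\end{gather}
where an empty supremum is zero. Moreover,
\begin{equation}\label{eq:estimation}
 \E|V(\widehat P_n)-V(P)|\le3\Lambda\Phi(1/n).
\end{equation}
\end{lemma}

\begin{proof}
Let $Z_x$ be the variable of Lemma~\ref{lem:binomial} with $p=S(x)$, and let
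$\overline Z=\int_0^1Z_x\,dx$. That lemma and Jensen's inequality give
$\E\overline Z\le2$ and $\E e^{\overline Z/4}\le2$. Where $\widehat S>0$, the
number $(1-S/\widehat S)_+$ equals $(Z_x/(n\widehat S))^{1/2}$ and is at most
one. Hence, for every $\sigma>0$,
\[
 D(\widehat S,S)\le\Phi(Z_x/n)\le\Phi(\sigma/n)\sqrt{1+Z_x/\sigma},
 \qquad W\le\Phi(\sigma/n)\sqrt{1+\overline Z/\sigma}.
\]
The choice $\sigma=1$ gives the first part of \eqref{eq:W}. The choice
$\sigma=\log(1/\delta)$ gives the second, because
$\Pbb(\overline Z>8\sigma)\le2\delta^2$.

If $M_\eps>0$, then $D(t,G_n(t))>\eps$ for some $t$. Choose $s=\lambda^{-m}$ with
$s/\lambda<t\le s$. Then $c(s)>\eps$ and $G_n(t)/t<1-\eps/c(s)$. Summing
\eqref{eq:ratio} over these intervals proves \eqref{eq:Mprob}.

Next fix $x$ with $p=S(x)>0$, and put $\Theta=1-\widehat S(x)/p\le1$. The
integrand of $M_\eps$ is at most $\Theta\ind_{\{\Theta>r_p\}}$, which vanishes
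if $c(p)\le\eps$. By \eqref{eq:ratio}, $\Pbb(\Theta>r)\le e^{-npr^2/2}$.
Using $\Theta\le1$, or integrating this tail, gives \eqref{eq:Mmean}.

Finally, $\E D(p,\widehat S(x))\le c(p)\min\{1,(np)^{-1/2}\}\le\Phi(1/n)$.
Apply \eqref{eq:value} in both directions and use \eqref{eq:W} to obtain
\eqref{eq:estimation}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}: the upper bounds]
Suppose that $\Sigma_n(\eps)\le\delta$. Every $t\in\mathbb D$ then satisfies
$c(t)\le\eps$ or $n\eps^2t/c(t)^2\ge\log(1/\delta)$. Rounding an arbitrary $t$
up to $\mathbb D$ gives $\Phi(\log(1/\delta)/n)\le\sqrt2\,\eps$. By
\eqref{eq:Mprob} with $\lambda=2$,
$\Pbb(M_{4\eps}>0)\le\Sigma_n(\eps)^4\le\delta/2$. Thus \eqref{eq:master} and
\eqref{eq:W} bound the regret of $\widehat F_{4\eps}$ by
$(4+3\sqrt2)\Lambda\eps$ with probability at least $1-\delta$.

For the mean, take $\eps=\sqrt2\,\Xi(n)$. If $c(p)>\eps$, the definition of
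$\Xi$ forces $npr_p^2\ge2\log(e/c(p))\ge2$. The expression in \eqref{eq:Mmean}
is then at most $\frac32r_pc(p)/e\le\eps$. Since $\Phi(1/n)\le\Xi(n)$, the mean
regret of $\widehat F_\eps$ is at most $(2\sqrt2+\sqrt3)\Lambda\Xi(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constants}: the upper bounds]
Now $\Phi(1/n)=n^{-1/2}$, so \eqref{eq:estimation} gives the last assertion of
the theorem. For $\lambda>1$ take $\eps=\lambda\sqrt{2\log\log n/n}$. The sum in
\eqref{eq:Mprob} has $O(\log n)$ terms, each equal to $(\log n)^{-\lambda}$, and
$\E W=o(\eps)$. Hence the regret is at most $\lambda\Lambda\eps$ with probability
tending to one, uniformly in $P$ and $\rho$. Let $\lambda\downarrow1$.

For $\eps=\sqrt{\log n/n}$, \eqref{eq:Mmean} gives $\E M_\eps\le n^{-1/2}$. The
mean regret is therefore at most $\Lambda(\sqrt{\log n}+3)/\sqrt n$.
\end{proof}

\section{Least favourable insurers}\label{sec:ladders}

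\subsection{Ladders and balanced models}

Since $\Lambda c(t)\not\equiv t$, concavity gives $2\Lambda c(1/2)>1$. Fix
$a\ge1$ with $1+1/a<2\Lambda c(1/2)$, and put
\[
 \nu(t)=1-\frac{(1+1/a)t}{\Lambda c(t)},\qquad \nu_0=\nu(1/2)>0.
\]
The function $\nu$ is non-increasing. A \emph{ladder} is a finite or infinite
positive sequence $\mathbf q=(q_j)_{j\ge0}$ with $q_0=1/2$ and
$q_{j+1}\le q_j/3$. It defines the insurer
\[
 \rl(Y)=\sup_j\rho_j(Y),\qquad
 \rho_j(Y)=\E Y+\frac{\ES_{q_j}(Y)-\E Y}{a+j}.
\]
This is a positively homogeneous analogue of the adjusted expected shortfall of
\cite{BMW}. The distortion of $\rho_j$ is
\[
 h_j(t)=\Bigl(1-\frac1{a+j}\Bigr)t+\frac{\min\{t/q_j,1\}}{a+j},
\]
so the profile $\sup_jh_j$ of $\rl$ vanishes at $0+$.

A \emph{model} consists of a finite set $\mathcal I\ni0$ of ladder indices,
numbers $r_j\in[0,1/4]$ with $r_0=0$, and widths $w_j>0$ of sum at most one
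($j\in\mathcal I$). Its \emph{layers} are consecutive intervals of lengths $w_j$,
starting at zero and ordered by index. For $\omega\in\{0,1\}^{\mathcal I}$, let
$P_\omega$ be the law whose survival function equals
\[
 p_j^\omega=(1-r_j+\omega_jr_j)q_j
\]
on the $j$th layer and vanishes after the last layer. Write $P_0$ for the law
with $\omega\equiv0$. The model is \emph{balanced} if $\rho_j(P_0)=\rl(P_0)$ for
every $j\in\mathcal I$; this common value is denoted by $v$.

Given a contract, let $z_j$ be the integral of $1-f$ over the $j$th layer, and
put
\[
 C_k=\sum_{j\in\mathcal I}z_j\min\{1,q_j/q_k\}.
\]
This measures the cover bought at level $q_k$. It does not depend on $\omega$.

\begin{lemma}\label{lem:layers}
In a balanced model, for every contract, every $\omega$ and every
$k\in\mathcal I$,
\begin{align}
 V(P_\omega)&\le v+\Lambda\sum_j\omega_jw_jr_jc(q_j),\label{eq:oracle}\\
 J_{P_\omega}(F)&\ge v+\Lambda\sum_jz_j(1-r_j)\nu(q_j)c(q_j),\label{eq:over}\\
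 J_{P_\omega}(F)&\ge v+\frac{\omega_kw_kr_k-C_k}{a+k}.\label{eq:under}
\end{align}
\end{lemma}

\begin{proof}
Full retention gives $V(P_0)\le v$, so \eqref{eq:oracle} follows from
\eqref{eq:value}. Taking $h=h_k$ in \eqref{eq:cost} yields
\[
 J_{P_\omega}(F)\ge\sum_jw_jh_k(p_j^\omega)
       +\sum_jz_j\{\Lambda c(p_j^\omega)-h_k(p_j^\omega)\}.
\]
The first sum equals $v$ at $\omega\equiv0$. It is non-decreasing in $\omega$,
and setting $\omega_k=1$ raises it by at least $w_kr_k/(a+k)$. For $k=0$, the
expression in braces is
$\Lambda\nu(p_j^\omega)c(p_j^\omega)\ge\Lambda\nu(q_j)(1-r_j)c(q_j)$, which proves
\eqref{eq:over}. For every $k$ it is at least $-\min\{1,q_j/q_k\}/(a+k)$,
because $\Lambda c(t)\ge t$. This proves \eqref{eq:under}.
\end{proof}

\begin{lemma}\label{lem:balanced}
In each of the following cases there are widths for which the model is
balanced.
\begin{enumerate}
\item $\mathcal I=\{0,k\}$ with $k\ge1$ and $r_k\le1/(4k)$. One can arrange that
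$w_k\ge k/(2a+k+1)$.
\item $\mathcal I=\{0,\ldots,N\}$ and, for some $0\le K<N$ and $\eta\le1/50$, we
have $r_j=0$ for $j\le K$, while $r_j\le\eta$ and $q_j\le\eta q_{j-1}$ for
$K<j\le N$. One can arrange that $w_j\ge(1-4\eta)/(2a+N+1)$ for $K<j\le N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m=\max\mathcal I$. We construct a variable $X$ with increasing values $-a$
and $x_j$ ($j\in\mathcal I$), where $\Pbb(X\ge x_j)=(1-r_j)q_j$. It will satisfy
$X\le a+m+1$ and $\ES_{q_j}(X)\le a+j$ for $j\le m$, with equality for
$j\in\mathcal I$. Equality at $j=0$ gives $\E X=0$. Hence $\rho_j(X)\le1$ for all
ladder indices, with equality on $\mathcal I$. The law of $(X+a)/(2a+m+1)$ is
then the required $P_0$.

(1) Put $q=q_k$ and $y=k/(1-2q)\le3k/2$. Set $x_0=a-2qy$ and
$x_k=x_0+y/(1-r_k)$. Since $kq\le1/6$, we have $x_0\ge a-1/2$. Also
$x_k-x_0\ge k$ and $x_k=a+k+yr_k/(1-r_k)\le a+k+1/2$. For $j\le k$,
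\[
 \ES_{q_j}(X)=x_0+\frac{qy}{q_j}=a+k\,\frac{q(1-2q_j)}{q_j(1-2q)}.
\]
This equals $a+j$ for $j\in\{0,k\}$. For $0<j<k$ it is at most $a+j$, because
$kq_k\le jq_j$.

(2) Put $s_j=q_{j+1}/q_j$ for $j<N$, and $s_N=0$. Define
\[
 x_j=a+j+\xi_j,\qquad
 \xi_j=\frac{r_j(1-\xi_{j-1})-s_j}{1-r_j-s_j},\qquad \xi_{-1}=0.
\]
Then $-1/2\le\xi_j\le0$ for $j\le K$, and induction gives $|\xi_j|\le2\eta$ for
$j>K$. Thus the values increase, and $x_j-x_{j-1}\ge1-4\eta$ for $j>K$. The
integral of the decreasing rearrangement of $X$ over $(s_jq_j,q_j)$ is
\[
 q_j\{r_jx_{j-1}+(1-r_j-s_j)x_j\}=q_j(a+j)-s_jq_j(a+j+1).
\]
Summing from $j$ to $N$ gives $\ES_{q_j}(X)=a+j$.
\end{proof}

\subsection{Failure of empirical minimisation}

The floor $\tau\in[0,1]$ of \cite{Kania} replaces each level $q_j$ in $\rl$ by
$\max\{q_j,\tau\}$. The value $\tau=0$ gives the original risk.

\begin{proof}[Proof of Theorem~\ref{thm:retention}: empirical minimisers]
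Here $1+1/a<\Lambda$. Choose integers $n_k$ growing so fast that $q_k=2/n_k$
satisfies $q_k\le q_{k-1}/(4k)$ for $k\ge1$, and $k^2\gamma_{n_k}\to0$. Take
$\rho=\rl$. At sample size $n_k$, let $X$ have the values $-a$, $a$, $a+k+1/2$
with probabilities $1/2$, $1/2-q_k$, $q_k$, and put $L=(X+a)/(2a+k+1)$.

With probability tending to $2e^{-2}>1/4$, the largest value occurs exactly once
and the frequency of $-a$ is within $k^{-2}$ of $1/2$. On this event, a variable
$\widehat X$ with the empirical law of $X$ has $\E\widehat X=O(k^{-2})$ and
$\rho_0(\widehat X)=1+O(k^{-2})$. For $j\ge1$,
\[
 \ES_{q_j}(\widehat X)\le a+\Bigl(k+\frac12\Bigr)
       \min\Bigl\{1,\frac{q_k}{2q_j}\Bigr\}\le a+\min\{j,k+1\}-\frac14.
\]
Thus $\sup_{j\ge1}\rho_j(\widehat X)\le1-1/(4(a+k+1))+O(k^{-2})$. For large $k$,
the term $j=0$ attains the supremum at the empirical law. This persists under
any floor. If $\tau\le1/2$, that term is unchanged and the others do not
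increase. If $\tau>1/2$, it dominates the others at every law.

The distortion of this term is at most $(1+1/a)t$. Hence the empirical cost of
any contract exceeds that of full retention by at least
$(\Lambda-1-1/a)\int(1-f)\widehat S\,dx$. Since the largest value was observed,
every empirical minimiser retains all of $L$.

On the scale of $X$, full retention has true cost at least
$\rho_k(X)\ge1+1/(2(a+k))$. Retaining $X\wedge a$ costs $1+\Lambda(k+1/2)q_k$.
Dividing the difference by $2a+k+1$ gives regret at least $(1-o(1))/(2k^2)$,
which eventually exceeds $\gamma_{n_k}$.
\end{proof}

\section{Lower bounds for arbitrary rules}\label{sec:lower}

\subsection{One tail level}

\begin{proposition}\label{prop:one}
Let $q=q_k$, $k\ge1$, be a term of a ladder. Let $0<r\le1/(4k)$ and
$0<\eta\le1/2$, and suppose that $\Lambda c(q)\le\eta\nu_0/(2(a+k))$. Put
\[
 w=\frac{k}{2a+k+1},\quad
 H=nqr^2\Bigl(\frac1{1-r}+\frac{2q}{1-2q}\Bigr),\quad
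 A=(1-\eta)(1-r)\nu(q)\Lambda wrc(q).
\]
Then $\Rq(\rl)\ge A$ whenever $e^{-H/2}>4\delta$, and
\begin{equation}\label{eq:one-mean}
 \Rm(\rl)\ge\min\Bigl\{(1-\eta)A,\
       \frac{\eta^2wr}{4(a+k)}\,e^{-H/2-\sqrt{2H/\eta}}\Bigr\}.
\end{equation}
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:balanced}(1) with $r_k=r$, and let $P_1$ be the law with
$\omega_k=1$. Write $\Pbb_i$ for $\Pbb_{P_i}$. Given a rule, let $U$ be the event
that $C_k=z_0+z_k<(1-\eta)w_kr$. The coefficient of $z_0$ in \eqref{eq:over} is
at least that of $z_k$, since $\nu_0c(1/2)\ge\nu_0/2\ge c(q)$. Hence the regret
under $P_0$ is at least $A$ on $U^c$. By \eqref{eq:oracle} and \eqref{eq:under},
the regret under $P_1$ on $U$ is at least
\[
 w_kr\Bigl(\frac{\eta}{a+k}-\Lambda c(q)\Bigr)\ge\frac{\eta wr}{2(a+k)}\ge A.
\]
Lemma~\ref{lem:likelihood} applies with $\alpha=(1-r)q$, $\beta=1/2-q$ and
$\Delta=rq$, and gives the stated $H$. The Bretagnolle--Huber inequality yields
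$\max\{\Pbb_0(U^c),\Pbb_1(U)\}\ge e^{-H/2}/4$. This proves the first assertion.

If $\Pbb_0(U)\le\eta$, the mean regret under $P_0$ is at least $(1-\eta)A$.
Otherwise, by Chebyshev's inequality, the event
$U\cap\{\log\ell\ge-H/2-\sqrt{2H/\eta}\}$ has $\Pbb_0$-probability at least
$\eta/2$. Then $\Pbb_1(U)\ge(\eta/2)e^{-H/2-\sqrt{2H/\eta}}$, which proves
\eqref{eq:one-mean}.
\end{proof}

\begin{corollary}\label{cor:one}
There is $b_0>0$, depending only on $c$, $\Lambda$ and $a$, with the following
property. If $k\ge1$ and $c(q_k)\le b_0/k^2$, then for all $n$ and
$0<\delta\le1/8$,
\begin{align*}
 \Rq(\rl)&\ge b_0c(q_k)
     \min\Bigl\{\frac1k,\sqrt{\frac{\log(1/\delta)}{nq_k}}\Bigr\},\\
 \Rm(\rl)&\ge b_0c(q_k)
     \min\Bigl\{\frac1k,\sqrt{\frac{\log(e/c(q_k))}{nq_k}}\Bigr\}.
\end{align*}
\end{corollary}

\begin{proof}
For small $b_0$, Proposition~\ref{prop:one} applies with $\eta=1/2$. Let $r$ be
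one quarter of the relevant minimum, and let $\sigma$ be the logarithm occurring
in it. Then $H\le2nqr^2\le\sigma/8$. Since $w\ge1/(2a+2)$ and $\nu(q)\ge\nu_0$,
the number $A$ is at least a constant multiple of $rc(q)$. In the first case
$e^{-H/2}\ge\delta^{1/16}>4\delta$. In the second case
$H/2+2\sqrt H\le H+2\le\sigma/2+2$. The exponential in \eqref{eq:one-mean} is then
at least $e^{-3}\sqrt{c(q)}\ge e^{-3}(a+k)c(q)$, provided $b_0\le(a+1)^{-2}$.
\end{proof}

\subsection{Many tail levels}

We now perturb many layers independently. The levels are chosen so that both
$c(t)$ and $t/c(t)$ decrease geometrically, as in the usual discretisation of a
concave function in interpolation theory \cite{BK}. Cover bought in one layer is
then an expensive substitute for cover in another.

\begin{proposition}\label{prop:many}
Let $0<\eta\le\min\{1/50,\nu_0/2\}$. There is $N_0=N_0(\eta,a,\Lambda)$ such that
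the following holds for $N\ge N_0$ and $0\le K\le\eta N$. Suppose that a ladder
and a number $\eps>0$ satisfy, for every $j\in B=\{K+1,\ldots,N\}$,
\begin{gather}
 c(q_j)\le\eta c(q_{j-1}),\qquad
 \frac{q_j}{c(q_j)}\le\eta\frac{q_{j-1}}{c(q_{j-1})},\qquad
 c(q_j)\le N^{-3},\label{eq:separated}\\
 \eps\le\eta c(q_j),\qquad
 \frac{n\eps^2q_j}{c(q_j)^2}\le2(1-6\eta)\log N.\label{eq:hidden}
\end{gather}
Then $\Rq(\rl)\ge(1-14\eta)\Lambda\eps$ for every $\delta<1-6\eta$.
\end{proposition}

\begin{proof}
Put $r_j=\eps/c(q_j)$ for $j\in B$, and $r_j=0$ for $j\le K$. By
\eqref{eq:separated}, $q_j\le\eta^2q_{j-1}$ and $q_j/c(q_j)\le\eta$ on $B$. In
particular $\nu(q_j)\ge1-2\eta$ there. For large $N$,
Lemma~\ref{lem:balanced}(2) gives a balanced model with $w_j\ge(1-5\eta)/N$ on
$B$. Let $\omega_j$, $j\in B$, be independent with $\Pbb(\omega_j=1)=\eta^2$, and
let the remaining coordinates vanish. Draw the sample from $P_\omega$. Given a
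rule, define its set of unprotected levels by
\[
 U=\{k\in B:C_k<(1-\eta)w_kr_k\}.
\]

\emph{Step 1: the cost of protecting most levels.}
By \eqref{eq:separated}, the sum $\sum_{k\in B}c(q_k)\min\{1,q_j/q_k\}$ is at most
$c(q_j)\sum_k\eta^{|k-j|}\le c(q_j)(1+\eta)/(1-\eta)$ when $j\in B$. When $j\le K$,
it is at most $2\eta c(q_j)\le\nu_0c(q_j)$. The coefficient of $z_j$ in
\eqref{eq:over} is at least $(1-3\eta)\Lambda c(q_j)$ in the first case and at
least $\nu_0\Lambda c(q_j)$ in the second. Therefore
\[
 J_{P_\omega}(\widehat F)-v\ge(1-5\eta)\Lambda\sum_{k\in B}c(q_k)C_k
 \ge(1-6\eta)\Lambda\eps\sum_{k\in B\setminus U}w_k.
\]
If $|U|\le\eta N$, the right side is at least $(1-13\eta)\Lambda\eps$. By
\eqref{eq:oracle}, $V(P_\omega)-v\le\Lambda\eps\sum_j\omega_jw_j$. The last sum
exceeds $\eta$ with probability at most $\eta$, by Markov's inequality. Outside
that event, $|U|\le\eta N$ implies regret at least $(1-14\eta)\Lambda\eps$.

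\emph{Step 2: the cost of one omission.}
Suppose that $\omega_k=1$ for some $k\in U$. Since $r_k\ge\eps N^3$ and
$w_k\ge1/(2N)$, \eqref{eq:oracle} and \eqref{eq:under} give, for large $N$,
\[
 \Reg_{P_\omega}(\widehat F)\ge\frac{\eta w_kr_k}{a+N}-\Lambda\eps
 \ge\Bigl(\frac{\eta N^2}{2(a+N)}-\Lambda\Bigr)\eps\ge\Lambda\eps.
\]

\emph{Step 3: a large unprotected set contains an omission.}
We claim that
\begin{equation}\label{eq:omission}
 \Pbb\bigl(|U|>\eta N\text{ and }\omega_k=0\text{ for all }k\in U\bigr)\le5\eta.
\end{equation}
Realise each observation as $L=\sum_jw_j\ind_{\{\zeta<p_j^\omega\}}$, with
$\zeta$ uniform on $(0,1)$. Cut $(0,1)$ at the points $p_j^\omega$
($0\le j\le N$) and $q_j/\eta$ ($j\in B$). The order of these points does not
depend on $\omega$, because
\[
 p_j^\omega<q_j/\eta\le\eta q_{j-1}<p_{j-1}^\omega\qquad(j\in B).
\]
Label the observation by the rank of the cell containing $\zeta$. The label
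determines $L$. Thus $U$ is a function of the labels and of the rule's
independent randomisation.

The coordinate $\omega_j$ affects only the two cells adjacent to $p_j^\omega$,
and these pairs of cells are disjoint for distinct $j\in B$. Their lengths are as
in Lemma~\ref{lem:likelihood}, with $\Delta=r_jq_j$, $\alpha\ge(1-2\eta)q_j$ and
$\beta=(1-\eta)q_j/\eta$. The likelihood of the labels is therefore proportional
to $\prod_{j\in B}\ell_j^{\omega_j}$, where $\ell_j$ is the ratio in that lemma.
Given the labels, the $\omega_j$ are independent, and $\omega_j=1$ has
conditional probability
\begin{equation}\label{eq:posterior}
 \frac{\eta^2\ell_j}{1-\eta^2+\eta^2\ell_j}\ge\eta^2\min\{1,\ell_j\}.
\end{equation}

Call $j$ \emph{exceptional} if $\ell_j<N^{\eta-1}$. By \eqref{eq:hidden}, the
quantity $H$ for the $j$th pair satisfies
\[
 H\le nq_jr_j^2\Bigl(\frac1{1-2\eta}+\frac\eta{1-\eta}\Bigr)
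 \le(1+4\eta)nq_jr_j^2\le2(1-2\eta)\log N.
\]
Given $\omega_j=0$, Chebyshev's inequality shows that $j$ is exceptional with
probability at most $2/(\eta^2\log N)$, which is at most $\eta^2$ for large $N$.
The unconditional probability is at most $2\eta^2$. Hence, outside an event of
probability $4\eta$ determined by the labels, there are at most $\eta N/2$
exceptional indices. If in addition $|U|>\eta N$, then $U$ contains at least
$\eta N/2$ indices that are not exceptional. By \eqref{eq:posterior}, the
conditional probability that $\omega$ vanishes on $U$ is at most
$\exp(-\eta^3N^\eta/2)$, which is at most $\eta$ for large $N$. This proves
\eqref{eq:omission}.

The three steps show that the regret is at least $(1-14\eta)\Lambda\eps$ with
probability at least $1-6\eta$ under the prior. The same is therefore true for
some fixed $\omega$.
\end{proof}

To find suitable levels, put $y(t)=t/c(t)^2$.

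\begin{lemma}\label{lem:selection}
Fix $\eta$ as in Proposition~\ref{prop:many} and a finite ladder
$(q_0,\ldots,q_K)$. Let $T\subseteq\mathbb D$ be a finite set with
$\max_Ty\le2\min_Ty$, and put $N=\lfloor\sqrt{|T|}\rfloor$. Suppose that $|T|$
exceeds a threshold depending only on the ladder, $\eta$, $c$, $\Lambda$ and $a$.
Then $N\ge N_0$, $K\le\eta N$, and the ladder can be continued by
$q_{K+1},\ldots,q_N\in T$ so that \eqref{eq:separated} holds.
\end{lemma}

\begin{proof}
List $T$ as $t_1>t_2>\cdots$, and put $q_{K+i}=t_{iN}$ for $1\le i\le N-K$. The
functions $c(t)=\sqrt{t/y(t)}$ and $t/c(t)=\sqrt{ty(t)}$ are at most one. Moving
$m$ places along the list multiplies each of them by at most $2^{(1-m)/2}$.
Hence both are at most $2^{1-N/2}$ at $q_{K+1}$, and each later step multiplies
them by at most $2^{(1-N)/2}$. All requirements follow for large $N$.
\end{proof}

\section{Sharp rates and the integral test}\label{sec:sharp}

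In the first two proofs we fix $\eta=\min\{1/50,\nu_0/2\}$, so that
$\delta\le1/8<1-6\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:rates}: the lower bounds]
Choose $0<t_0\le1/6$ with $c(t_0)\le b_0$, and apply Corollary~\ref{cor:one} to
the ladders $(1/2,t)$ with $t\le t_0$. In the suprema defining $\Phi$ and $\Xi$,
the value at any $t>t_0$ is at most $1/c(t_0)$ times the value at $t_0$. With
$b_1=b_0c(t_0)$, we obtain
\begin{equation}\label{eq:single}
 \sup_\rho\Rm(\rho)\ge b_1\Xi(n),\qquad
 \sup_\rho\Rq(\rho)\ge b_1\Phi(\log(1/\delta)/n).
\end{equation}
This settles the mean regret.

Let $0<\eps<\Psi(n,\delta)$. Put $T=\{t\in\mathbb D:c(t)>\eps\}$, which is finite,
and $x_t=n\eps^2y(t)$. Then $\sum_{t\in T}e^{-x_t}>\delta$. Let $m_0\ge8$ be a
large integer, depending only on $c$ and $\Lambda$. If
$x_t\le m_0\log(1/\delta)$ for some $t\in T$, then
$\Phi(\log(1/\delta)/n)\ge\eps/\sqrt{m_0}$. In this case \eqref{eq:single} gives
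the lower bound $b_1\eps/\sqrt{m_0}$.

Otherwise every $x_t$ exceeds $m_0$, and
\[
 \sum_{t\in T}e^{-x_t/2}\ge\delta^{-1}\sum_{t\in T}e^{-x_t}>1
 >\sum_{m\ge m_0}e^{-m/4}.
\]
Hence, for some $m\ge m_0$, the set $\{t\in T:m\le x_t<m+1\}$ has at least
$e^{m/4}$ elements. If $m_0$ is large enough, Lemma~\ref{lem:selection} applies to
this set with $K=0$, and $\log N\ge m/9$. Since $\eta^2(m+1)\le m/9$, condition
\eqref{eq:hidden} holds with $\eta\eps$ in place of $\eps$.
Proposition~\ref{prop:many} gives the lower bound $(1-14\eta)\eta\Lambda\eps$.
In both cases the bound is a fixed multiple of $\eps$. Let
$\eps\uparrow\Psi(n,\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
(1) If \eqref{eq:test} holds, dominated convergence makes the sum at most
$\delta$ for some larger $A$. Then $\Psi(n,\delta)\le\sqrt{A/n}$, and
Theorem~\ref{thm:rates} applies.

Suppose that \eqref{eq:test} fails, and put $y_*=\inf_{\mathbb D}y$. If $y_*=0$,
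choose an infinite ladder with $y(q_k)\to0$ and $c(q_k)\le b_0/k^2$ for $k\ge1$.
Corollary~\ref{cor:one} gives
$\liminf_n\sqrt n\,\Rq(\rl)\ge b_0/\sqrt{y(q_k)}$ for every $k\ge1$, so the limit
is infinite.

If $y_*>0$, let $T_m=\{t\in\mathbb D:my_*\le y(t)<(m+1)y_*\}$ for $m\ge1$. A bound
$|T_m|\le e^{Cm}$ valid for all $m$ would imply \eqref{eq:test}. Hence, for each
$i\ge1$, there are arbitrarily large finite sets $T$, each contained in some
$T_m$, with $\log|T|\ge3i\max_Ty$. Apply Lemma~\ref{lem:selection} successively to
one such set for each $i$, taking it so large that $\log N\ge\frac13\log|T|$.
This builds a single infinite ladder. Its $i$th block satisfies
\eqref{eq:separated} and $i\,y(q_j)\le\log N$. For this block,
\eqref{eq:hidden} holds with $\eps=\sqrt{i/n}$ and all large $n$.
Proposition~\ref{prop:many} gives
$\liminf_n\sqrt n\,\Rq(\rl)\ge(1-14\eta)\Lambda\sqrt i$ for every $i$.

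(2) The stated condition is equivalent to boundedness of
$g(t)=c(t)^2\log(e/c(t))/t$ on $(0,1]$. Indeed, either property implies
$t\le c(t)\le C\sqrt t$, which makes the two logarithms comparable near zero. If
$g$ is bounded, then $\Xi(n)\le\sqrt{\sup g/n}$. Otherwise choose a ladder with
$g(q_k)\to\infty$ and $c(q_k)\le b_0/k^2$ for $k\ge1$. Corollary~\ref{cor:one}
gives $\liminf_n\sqrt n\,\Rm(\rl)\ge b_0\sqrt{g(q_k)}$ for every $k\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constants}: the lower bounds]
Since $4/3<\sqrt2$, we may take $a=3$. Then $\rho_*=\rl$ for $q_j=1/(j+2)!$. Fix
$0<\eta\le\min\{1/50,\nu_0/2\}$ with $\delta<1-6\eta$.

Let $N$ be the largest index with $q_N\ge n^{-1/2}$, so that
$\log N\sim\log\log n$. Put $K=\lfloor\eta N\rfloor$ and
$\eps=\sqrt{2(1-6\eta)\log N/n}$. Here $c(t)=t/c(t)=\sqrt t$, and the ratio of its
values at $q_j$ and $q_{j-1}$ is $(j+2)^{-1/2}$. Also $(K+3)!\ge N^6$ and
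$\eps\le\eta n^{-1/4}$ for large $n$. Thus \eqref{eq:separated} and
\eqref{eq:hidden} hold, and $\Rq(\rho_*)\ge(1-14\eta)\Lambda\eps$. Letting
$n\to\infty$ and then $\eta\downarrow0$ proves the first asymptotic formula.

For the mean, let $k$ be the largest index with $q_k\ge n^{\eta-1}$. Then
$k\to\infty$, $k=O(\log n)$ and $q_k=n^{\eta-1+o(1)}$. Take
\[
 r=\sqrt{\frac{(1-2\eta)\log n}{nq_k}}=n^{-\eta/2+o(1)}.
\]
The hypotheses of Proposition~\ref{prop:one} hold for large $n$. Moreover
$w\to1$ and $\nu(q_k)\to1$, so
\[
 H=(1-2\eta+o(1))\log n,\qquad
 A=(1-\eta+o(1))\Lambda\sqrt{(1-2\eta)\log n/n}.
\]
The second term in \eqref{eq:one-mean} is $n^{-1/2+\eta/2+o(1)}$, which
eventually exceeds $A$. Hence $\Rm(\rho_*)\ge(1-\eta)A$ for large $n$. Let
$\eta\downarrow0$.
\end{proof}

\subsection{Examples and scope}

Table~\ref{tab:powers} evaluates \eqref{eq:estimation} and
Theorem~\ref{thm:rates} for the proportional-hazards premiums $c(t)=t^\gamma$.

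\begin{table}[htbp]
\caption{Orders for $c(t)=t^\gamma$, with $\delta$ fixed. The regrets are
minimax, for the least favourable insurer.}\label{tab:powers}
\centering
\begin{tabular}{lccc}
\toprule
 & Error bound for $V$ & Regret in probability & Mean regret\\
\midrule
$1/2<\gamma\le1$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
$\gamma=1/2$ & $n^{-1/2}$ & $(\log\log n/n)^{1/2}$ & $(\log n/n)^{1/2}$\\
$0<\gamma<1/2$ & $n^{-\gamma}$ & $n^{-\gamma}$ & $(\log n/n)^{\gamma}$\\
\bottomrule
\end{tabular}
\end{table}

The two criteria of Theorem~\ref{thm:test} are different. A profile of order
$\sqrt{t/\log\log(1/t)}$ near zero satisfies the first and fails the second. Both
are strictly stronger than the condition $c(t)=O(\sqrt t)$, which by
\eqref{eq:estimation} suffices for root-$n$ estimation of the optimal cost.

The lower bounds describe what can be guaranteed to all insurers. A particular
insurer may learn faster; a risk-neutral one needs no data. We have assumed
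independent observations, a known bound on the loss and a premium profile
continuous at zero. Unbounded losses and premiums with $c(0+)>0$ are not treated.

\end{document}
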